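\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{importedtheorem}[theorem]{Imported Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\bm{P}}
\newcommand{\mU}{\bm{U}}
\newcommand{\mV}{\bm{V}}
\newcommand{\mW}{\bm{W}}
\newcommand{\mX}{\bm{X}}
\newcommand{\mT}{\bm{\Theta}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{An exact polynomial method for adaptive and quantum\\ matrix--vector lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

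\begin{abstract}
We replace the Wishart--GOE approximation in matrix--vector lower bounds by an exact identity that holds in every dimension.
Delete pairs of equal eigenvalues from a fixed spectrum and rotate the resulting $n\times n$ matrix at random.
The acceptance probability of any adaptive algorithm using $q$ matrix--vector products is then a polynomial of degree at most $2q$ in each deleted value.
For quantum algorithms the degree is at most $4q$.
For a continuous function at relative distance $\alpha$ from all polynomials of degree $t$, it follows that the spectral sum lower bound of Derezi\'nski, Epperly, and Meyer holds once $n\gtrsim t+\alpha^{-3}$ or $n\gtrsim t\log t+\alpha^{-2}$, instead of $n\gtrsim t^6\alpha^{-2}$.
This answers their question about small dimensions.
For every condition number $\kappa\ge2$ and every $n$ above a universal constant, estimating $\tr(\mA^{-1})$ within $5\norm{\mA^{-1}}_{\rm F}$ for symmetric $\mA$ takes $\Theta(\min\{n,\kappa\log n\})$ products, classical or quantum.
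\end{abstract}

\section{Introduction}

This note gives an exact substitute for the Wishart--GOE approximation in lower bounds on matrix--vector products (matvecs).
Building on \cite{bder,rr}, Meyer \cite{meyer} showed that a $q\times q$ Wishart matrix with $m\gtrsim q^3$ degrees of freedom is within total variation distance $O(\sqrt{q^3/m})$ of a shifted and scaled GOE matrix.
That bound is an ingredient in the matvec lower bounds of Derezi\'nski, Epperly, and Meyer \cite{dem} and of Musco, Musco, Shah, Urschel, and West \cite{mmsuw}.

The underlying strategy is due to Chewi et al.\ \cite{chewi}.
One simulates an adaptive algorithm by a block Krylov method, whose data are linear combinations of Wishart matrices, and then replaces each Wishart matrix by a GOE matrix.
Both steps need the dimension to be a large power of the number of matvecs.
For instance, the lower bound of \cite{dem} for the trace of the inverse says nothing when $n\lesssim\kappa^6$, and \cite[Sec.~2.4]{dem} leaves that range as an open question.
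We avoid both steps.
Our main result needs two definitions.

\begin{definition}[Matvec algorithm]
The input is a real symmetric $n\times n$ matrix $\mA$, and the number of matvecs is $q\ge1$.
A \emph{classical} algorithm chooses $v_1,\dots,v_q\in\bbR^n$ in turn and observes each $\mA v_t$ exactly.
Its queries and output are Borel functions of a random seed and of the responses so far.

A \emph{quantum} algorithm has an arbitrary finite set $\mathcal V\subset\bbR^n$ of query vectors and a finite-dimensional workspace.
From a fixed initial state, it alternates fixed unitaries with $q$ query steps, and then measures.
Query step $t$ applies
\[
\sum_{v\in\mathcal V}|v\rangle\langle v|\otimes U_{t,v}(\mA v),
\]
where $U_{t,v}$ is any Borel map from $\bbR^n$ to the unitaries on the workspace.
This includes the oracle $|v,y\rangle\mapsto|v,y\oplus\mathrm{round}(\mA v)\rangle$ at any precision.

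The \emph{degree} of the algorithm is $d=2q$ if it is classical and $d=4q$ if it is quantum.
\end{definition}

\begin{definition}[Deleting pairs]
Let $\Lambda$ be a multiset of $n+2k$ real numbers.
A tuple $h\in\bbR^k$ is \emph{admissible} if $\Lambda$ contains the multiset $\{h_1,h_1,\dots,h_k,h_k\}$.
In that case, let $\lambda_1,\dots,\lambda_n$ be the remaining elements of $\Lambda$, and set
\[
\mA_h=\mU\operatorname{diag}(\lambda_1,\dots,\lambda_n)\mU^\top,
\]
where $\mU$ is a Haar-random orthogonal matrix.
\end{definition}

Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $\Lambda$ and a matvec algorithm of degree $d$ that accepts or rejects.
There is a polynomial $P$ in $k$ variables, of degree at most $d$ in each, such that
\[
\Pr[\text{the algorithm accepts }\mA_h]=P(h_1,\dots,h_k)\qquad\text{for every admissible }h.
\]
\end{theorem}

There is no error term and no condition on $n$.
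The classical degree cannot be lowered.
When the spectrum lies in $[-1,1]$, an algorithm can accept with probability $\norm{\mA^qe_1}_2^2$, and the mean of this is a constant minus $\frac2n\sum_th_t^{2q}$.

Our first application is to the spectral density, which is the uniform distribution on the eigenvalues.
An $\Omega(1/\varepsilon)$ bound for sufficiently large matrices is proved in \cite{mmsuw}.
We obtain one in every dimension.

\begin{theorem}[Spectral density]\label{thm:sde}
Suppose that, for every symmetric $n\times n$ matrix with $\norm{\mA}_2\le1$, an algorithm returns a distribution within Wasserstein-1 distance $\varepsilon$ of the spectral density with probability greater than $1/2$.
Then its degree satisfies $d\ge\min\{n/3,\,1/(12\varepsilon)\}$.
\end{theorem}

Next we treat general spectral sums.
For a continuous function $f$ on a compact set $S\subset\bbR$, write $\norm f_S=\max_S|f|$, and let $E_d(f,S)$ be the minimum of $\norm{f-p}_S$ over polynomials $p$ of degree at most $d$.
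Put
\[
N=N(n,d)=n^{1-200d/n}.
\]
Then $N\ge n/e$ when $n\ge200d\log n$, and $N\ge n^{5/6}$ when $n\ge1200d$.

\begin{theorem}[Spectral sums]\label{thm:sums}
Suppose that $N\cdot E_d(f,S)\ge250\sqrt n\,\norm f_S>0$.
For every algorithm of degree $d$, there is a symmetric $n\times n$ matrix $\mA$ with spectrum in $S$ on which the output $\widetilde{\tr}$ satisfies
\[
\bigl|\widetilde{\tr}-\tr f(\mA)\bigr|\ \ge\ \frac N{44}\,E_d(f,S)\ >\ 5\norm{f(\mA)}_{\rm F}
\]
with probability greater than $1/3$.
\end{theorem}

To compare with \cite{dem}, suppose that $E_t(f,S)\ge\alpha\norm f_S>0$ with $t\ge2$.
By \cite[Thm.~2.4]{dem}, accuracy $5\norm{f(\mA)}_{\rm F}$ takes $\lfloor t/2\rfloor$ classical matvecs when $n\gtrsim t^6\alpha^{-2}$.
Theorem~\ref{thm:sums} gives the same conclusion when
\[
n\gtrsim t+\alpha^{-3}\qquad\text{or}\qquad n\gtrsim t\log t+\alpha^{-2}.
\]
Linear dependence on $t$ is optimal, since $n$ matvecs reveal the whole matrix.

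Finally, we give explicit bounds for three standard problems.
For $\kappa\ge2$, let $S_\kappa=[-\kappa,-1]\cup[1,\kappa]$ and $\rho=\log\frac{\kappa+1}{\kappa-1}$, so that $\rho\sim2/\kappa$ for large $\kappa$.

\begin{theorem}\label{thm:three}
Consider a classical algorithm that uses $q$ matvecs and succeeds with probability at least $2/3$ on every valid symmetric $n\times n$ input, where $n\ge4$.
\begin{enumerate}
\item[(a)] If it estimates $\tr(\mA^{-1})$ within $5\norm{\mA^{-1}}_{\rm F}$ whenever the spectrum lies in $S_\kappa$, then
\[
q\ge\frac{\log n-14}{2\rho+800\log(n)/n}.
\]
Conversely, $\min\{n,\lceil\log(4n)/(2\rho)\rceil\}$ matvecs suffice.
\item[(b)] Let $n^{-1/2}\le\varepsilon<1$, and fix a unit vector $b$.
If it returns $\tilde x$ with $\norm{\mA\tilde x-b}_2\le\varepsilon$ whenever the spectrum lies in $S_\kappa$, then
\[
q+1\ge\frac{2\log(1/\varepsilon)-10}{\rho+400\log(n)/n}.
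\]
\item[(c)] Let $\gamma>0$.
If it distinguishes $\lambda_{\max}(\mA)\le1$ from $\lambda_{\max}(\mA)\ge1+\gamma$ for psd $\mA$, then
\[
q\ge\frac{\log n-9}{4\sqrt\gamma+400\log(n)/n}.
\]
\end{enumerate}
For quantum algorithms, the three lower bounds hold with their right-hand sides halved.
\end{theorem}

Part (a) answers the question of \cite{dem}.
For $n$ above a universal constant, the complexity is $\Theta(\min\{n,\kappa\log n\})$.
When $n\to\infty$ and $\kappa\log n=o(n)$, the classical complexity is $(1+o(1))\log(n)/(2\rho)$.
In the same regime, as $\varepsilon\to0$ with $\varepsilon\ge n^{-1/2}$, part (b) matches the leading constant of conjugate gradient on the normal equations.
This removes the factor of four left in \cite{dem}.
For $\varepsilon<n^{-1/2}$ we claim only the bound at $\varepsilon=n^{-1/2}$.
Part (c) gives $\Omega(\min\{n,\log(n)/\sqrt\gamma\})$ for large $n$, which matches the Lanczos method \cite{kw} when $\gamma\le1$.

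Earlier bounds of order $\log(n)/\sqrt\gamma$ for eigenproblems need $n$ to be polynomially larger than the number of matvecs \cite{sear,bn}.
Braverman et al.\ \cite{bhsw} work in linear dimension, but their argument is specific to a Wishart input.
Quantum matvec lower bounds for exact problems such as trace and rank, mostly over finite fields, are due to Childs, Hung, and Li \cite{chl}.
Montanaro and Shao \cite{ms} prove approximate-degree lower bounds for quantum algorithms that read entries of a sparse matrix.
We know of no earlier bound of that kind for quantum matvecs.

Several of our ingredients are borrowed.
The passage from classical to quantum queries is the argument of Beals et al.\ \cite{bbcmw} and Zhandry \cite{zhandry}.
Building hard priors from the dual of polynomial approximation goes back to \cite{lns}, and is used for matvecs in \cite{chewi,dem}.
For one starting vector and even multiplicities, our identity is a form of the knot recurrence for simplex splines \cite{micchelli}.
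Olshanski \cite{olshanski} relates splines to corners of randomly rotated Hermitian matrices.

\section{Preliminaries}

Logarithms are natural, and the symbols $\lesssim$ and $\gtrsim$ hide universal constants.
A random symmetric matrix is \emph{rotationally invariant} if conjugating it by any fixed orthogonal matrix preserves its law.

\subsection{Polynomial Approximation}

We use the dual form of the alternation theorem.
The two measures below are the positive and negative parts of a suitably scaled divided difference at $d+2$ alternation points.

\begin{importedtheorem}[Duality, {\cite[Ch.~3]{cheney}}]\label{imp:dual}
Let $f$ be continuous on a compact set $S\subset\bbR$, with $E_d(f,S)>0$.
There are probability measures $\mu_+,\mu_-$ on $S$, with disjoint supports of total size at most $d+2$, whose moments agree up to order $d$ and which satisfy
\[
\int f\,d\mu_+-\int f\,d\mu_-=2E_d(f,S).
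\]
\end{importedtheorem}

\begin{importedtheorem}[Chebyshev, see {\cite{cheney,meinardus}}]\label{imp:cheb}
If $p$ has degree at most $m$ and $\theta\ge0$, then $|p(\pm\cosh\theta)|\le e^{m\theta}\norm p_{[-1,1]}$.
Moreover, for $\kappa\ge2$,
\[
E_m\bigl(1/y,[1,\kappa^2]\bigr)=\tfrac12(1-\kappa^{-2})\,e^{-\rho m}.
\]
\end{importedtheorem}

\subsection{Random Matrices}

\begin{fact}[Wishart Laplace transform]\label{fact:laplace}
Let $\mW=gg^\top$ with $g\sim\mathcal N(0,\mI_q)$.
If $\mT$ is symmetric and $\mI+\mT\succ0$, then
$\E\exp(-\frac12\tr(\mT\mW))=\det(\mI+\mT)^{-1/2}$.
\end{fact}

\begin{fact}[Gram matrices determine invariant laws]\label{fact:gram}
Let $\mX\in\bbR^{n\times p}$ be random, and suppose that $\mU\mX$ has the law of $\mX$ for every orthogonal $\mU$.
Then the law of $\mX^\top\mX$ determines the law of $\mX$.
\end{fact}

Indeed, a test function of $\mX$ may be replaced by its average over left rotations.
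That average is a function of $\mX^\top\mX$, because two matrices with the same Gram matrix differ by an orthogonal factor on the left.

\begin{lemma}[Random projections are not too short]\label{lem:proj}
Let $\mP$ be the orthogonal projection onto a uniformly random $2r$-dimensional subspace of $\bbR^n$, where $r\ge1$ is an integer.
For a fixed unit vector $b$, we have $\Pr[\norm{\mP b}_2^2\le r/(100n)]\le1/4$.
\end{lemma}
\begin{proof}
The variable $\norm{\mP b}_2^2$ is distributed as a ratio $\chi^2_{2r}/\chi^2_n$ of two dependent chi-squared variables.
The event forces $\chi_n^2\ge10n$ or $\chi^2_{2r}\le r/10$.
The first has probability at most $1/10$ by Markov's inequality.
The second has probability at most $(r/20)^r/r!\le e/20$.
\end{proof}

\subsection{Matrix--Vector Queries}

If the responses to fixed queries are merely close in law, adaptivity can still be a great help.
If they are exactly equal in law, it is no help at all.

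\begin{lemma}[Exact equality survives adaptivity]\label{lem:adaptive}
Let $\mA,\mA'$ be random symmetric matrices such that $\mA\mV$ and $\mA'\mV$ have the same law for every fixed $\mV\in\bbR^{n\times q}$.
Then every classical algorithm with $q$ matvecs, and every quantum algorithm with at most $q/2$ matvecs, has the same output law on $\mA$ as on $\mA'$.
\end{lemma}
\begin{proof}
For a classical algorithm, fix the seed and let $\tau_t$ be the list of the first $t$ responses.
We show by induction on $t$ that, for all fixed $v_{t+1},\dots,v_q$, the law of
\[
(\tau_t,\mA v_{t+1},\dots,\mA v_q)
\]
does not change when the input $\mA$ is replaced by $\mA'$.
The case $t=0$ is the hypothesis.

Suppose the claim holds for $t<q$.
Let $u(\tau_t)$ be the next query, and let $u_j(\tau_t)$ be its rounding to the grid $j^{-1}\mathbb Z^n$.
For each grid point $v$, apply the claim with $v_{t+1}=v$ and restrict to the event $u_j(\tau_t)=v$.
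Summing over the countably many $v$ shows that
\[
(\tau_t,\mA u_j(\tau_t),\mA v_{t+2},\dots,\mA v_q)
\]
has the same law for both inputs.
As $j\to\infty$, this tuple converges pointwise to $(\tau_{t+1},\mA v_{t+2},\dots,\mA v_q)$.
Equality in law passes to the limit, which completes the induction.
The case $t=q$ is the desired statement.

For a quantum algorithm with $s\le q/2$ matvecs, expand each query step as a sum over $\mathcal V$.
The final state becomes a finite sum of bounded Borel functions of $(\mA v_1,\dots,\mA v_s)$, indexed by $v_1,\dots,v_s\in\mathcal V$.
The probability of an outcome is a quadratic form in this state.
It is therefore a finite sum of bounded Borel functions, each depending on at most $2s\le q$ fixed products.
Every term has the same expectation for both inputs.
\end{proof}

\section{The proof}

The argument has two parts.
The first characterizes when two rotationally invariant inputs are perfectly indistinguishable: it is enough to check the Krylov sequence of a single random vector.
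The second constructs such inputs by deleting eigenvalues.
We state the characterization now and prove it in Section~\ref{sec:single}.

\begin{theorem}[One random vector is enough]\label{thm:single}
Let $\mA,\mA'$ be rotationally invariant random symmetric $n\times n$ matrices of bounded norm, and let $g\sim\mathcal N(0,\mI_n)$ be independent of both.
For any $q\ge1$, the following are equivalent.
\begin{enumerate}
\item[(i)] We have $\E[\det(Y(\mA))^{-1/2}]=\E[\det(Y(\mA'))^{-1/2}]$ for every real polynomial $Y$ of degree at most $2q$ whose coefficients are close enough to those of the constant $1$.
\item[(ii)] The vectors $(g^\top\mA^jg)_{j=0}^{2q}$ and $(g^\top(\mA')^jg)_{j=0}^{2q}$ have the same law.
\item[(iii)] Every algorithm of degree at most $2q$, classical or quantum, has the same output law on $\mA$ as on $\mA'$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

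Let $a(h)$ be the probability of accepting $\mA_h$.
The set of admissible tuples is finite.
By linear algebra, it suffices to show that $\int a\,d\sigma=0$ for every signed measure $\sigma$ on this set that annihilates all polynomials of degree at most $d$ in each variable.

Such a $\sigma$ has total mass zero.
If it is nonzero, we may therefore rescale it and write $\sigma=\sigma_+-\sigma_-$ for probability measures $\sigma_\pm$.
Let $\mA_\pm$ be the matrix $\mA_h$ with $h\sim\sigma_\pm$.
For a polynomial $Y$ of degree at most $d$ that is positive on $\Lambda$,
\[
\det(Y(\mA_h))^{-1/2}=\Bigl(\prod_{\lambda\in\Lambda}Y(\lambda)^{-1/2}\Bigr)\prod_{t=1}^kY(h_t).
\]
This is the reason for deleting eigenvalues in pairs: the right side is a polynomial of degree at most $d$ in each $h_t$.
Hence $\mA_+$ and $\mA_-$ satisfy condition (i) of Theorem~\ref{thm:single}, with $d$ in place of $2q$.
Condition (iii) gives $\int a\,d\sigma_+=\int a\,d\sigma_-$. \qed

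\subsection{Proof of Theorem~\ref{thm:sde}}

Suppose for contradiction that $n>3d$ and $\varepsilon<1/(12d)$.
Let $x_j=-1+j/d$ for $0\le j\le2d-1$.
Give $x_j$ the weight $\binom{2d-1}j2^{-(2d-2)}$, and let $\mu_+$ and $\mu_-$ be the resulting probability measures on the points of even and odd index.
Each is supported on $d$ points.
Their moments agree up to order $2d-2$, because a finite difference of order $2d-1$ annihilates polynomials of lower degree.

We draw deletions in blocks that never repeat a point.
Put $\ell=d/2$, and define probability measures on $\bbR^\ell$ by
\[
d\nu_\pm(y)\ \propto\ \prod_{i<j}(y_i-y_j)^2\ d\mu_\pm(y_1)\cdots d\mu_\pm(y_\ell).
\]
The product has degree $d-2$ in each variable.
So the two normalizing constants are equal, and $\nu_+$ and $\nu_-$ give the same integral to every polynomial of degree at most $d$ in each variable.

Let $m=\lfloor n/(3d)\rfloor\ge n/(6d)$ and $k=m\ell$.
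Let $\Lambda$ consist of $2m$ copies of each $x_j$ and $n-3md$ further copies of $x_0$, so that $|\Lambda|=n+2k$.
Form $h$ by concatenating $m$ independent blocks, all drawn from $\nu_+$ or all drawn from $\nu_-$.
No point occurs more than $m$ times in $h$, so $h$ is admissible.
The polynomial $P$ of Theorem~\ref{thm:main} has the same expectation in the two cases, since the expectation of each monomial factors over the blocks.
Thus every algorithm of degree $d$ accepts with the same probability in both cases.

Let $\phi(x)$ be the distance from $x$ to the nearest point of even index.
This function is $1$-Lipschitz, and $\tr\phi(\mA_h)$ equals $2m$ in the first case and $m$ in the second.
Run the density estimator, and accept when the integral of $\phi$ against its output exceeds $3m/(2n)$.
Since $\varepsilon<m/(2n)$, this test accepts with probability above $1/2$ in the first case and below $1/2$ in the second.
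That is a contradiction. \qed

\subsection{Deleting one pair at a time}

For the remaining results, we draw deletions from the measures of Imported Theorem~\ref{imp:dual}.
Points can now be drawn repeatedly, so $\Lambda$ must hold enough copies of each.

Assume that $N\ge22$, which forces $n>200d\ge400$.
Let $\mu_\pm$ be probability measures with disjoint supports, together consisting of $s\le d+2$ points $x_1,\dots,x_s$, whose moments agree up to order $d$.
Set
\[
k=\Bigl\lfloor\frac N{22}\Bigr\rfloor\ge\frac N{44},\qquad
L=\Bigl\lfloor\frac n{32d}\Bigr\rfloor\ge\frac n{64d},\qquad
p_i=\mu_+(x_i)+\mu_-(x_i),\qquad
m_i=L+\Bigl\lceil\frac{np_i}8\Bigr\rceil.
\]
Place $m_i$ pairs of copies of $x_i$ in $\Lambda$.
We also allow one \emph{special} point $z$ in the support of $\mu_+$, which receives $r$ pairs instead, for some $1\le r\le k$.
The total number of pairs is at most
\[
s(L+1)+\frac n4+k\le\frac n8+\frac n4+\frac n{22}<\frac n2.
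\]
We pad $\Lambda$ to size $n+2k$ with copies of a point in the support of $\mu_-$.

A \emph{rule} draws $h_1,\dots,h_k$ in order.
Each is drawn from $\mu_+$ or from $\mu_-$, and the choice may depend on the earlier draws.
If there is a special point, the rule may not use $\mu_+$ after $z$ has been drawn $r$ times.
For an algorithm of degree $d$, let $a(h)$ be the probability of accepting $\mA_h$, and set $a(h)=0$ when $h$ is not admissible.

\begin{lemma}[All rules look alike]\label{lem:rules}
Under any rule, $h$ is admissible with probability at least $1-n^{-2}$.
Moreover, $\E[a(h)]$ is within $1/n$ of its value under the rule that always uses $\mu_-$.
\end{lemma}
\begin{proof}
Given the past, each draw equals $x_i$ with probability at most $p_i$.
So a non-special point $x_i$ is drawn at least $m_i$ times with probability at most
\[
\binom k{m_i}p_i^{m_i}\le\Bigl(\frac{ekp_i}{m_i}\Bigr)^{m_i}\le\Bigl(\frac{8ek}n\Bigr)^{m_i}\le n^{-200dL/n}\le n^{-3}.
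\]
Call a list of draws \emph{bad} if this happens for some non-special point.
Then $h$ is bad with probability at most $n^{-2}$, and otherwise it is admissible.

For $0\le t\le k$, let hybrid $t$ follow the given rule for $t$ draws and use $\mu_-$ afterwards.
Each hybrid is itself a rule.
The list $(h_u)_{u\ne t}$ has the same law in hybrids $t-1$ and $t$, and we condition on it.
In hybrid $t-1$ the conditional law of $h_t$ is $\mu_-$, and in hybrid $t$ it is the measure chosen by the rule.

If the rule chooses $\mu_-$, the two conditional expectations of $a(h)$ are equal.
If it chooses $\mu_+$, then the special point, if there is one, occurs fewer than $r$ times in the list, since $\mu_-$ never draws it.
Unless the list is bad, every value $h_t\in\{x_1,\dots,x_s\}$ then gives an admissible tuple.
By Theorem~\ref{thm:main}, $a(h)$ is a polynomial of degree at most $d$ in $h_t$ on these values, so the conditional expectations are again equal.

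Consecutive hybrids therefore differ in $\E[a(h)]$ by at most $n^{-2}$.
Summing over the $k\le n$ steps finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sums}}

Scale $f$ so that $\norm f_S=1$, and write $E=E_d(f,S)\le1$.
The hypothesis gives $N\ge250$.
Apply the construction above to the measures from Imported Theorem~\ref{imp:dual}, with no special point.
For every $\mA$ with spectrum in $S$,
\[
kE\ge\frac{NE}{44}>5\sqrt n\ge5\norm{f(\mA)}_{\rm F}.
\]
In particular, $kE^2>25n/k\ge550$.

Compare the rule that always uses $\mu_+$ with the rule that always uses $\mu_-$.
The variable
\[
Z=\sum_{\lambda\in\Lambda}f(\lambda)-2\sum_{t=1}^kf(h_t)
\]
equals $\tr f(\mA_h)$ whenever $h$ is admissible.
Its mean under $\mu_-$ exceeds its mean under $\mu_+$ by $4kE$, and its variance is at most $4k$ under either rule.
By Chebyshev's inequality and Lemma~\ref{lem:rules}, $h$ is admissible and $|Z-\E Z|<kE$, except with probability at most $4/550+n^{-2}<0.01$.

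Suppose that some algorithm of degree $d$ has error less than $NE/44$ with probability at least $2/3$ on every input with spectrum in $S$.
Accept when its output exceeds the midpoint of the two means.
Then $\E[a(h)]\ge0.66$ under $\mu_-$, while $\E[a(h)]\le0.35$ under $\mu_+$.
This contradicts Lemma~\ref{lem:rules}. \qed

\subsection{Proof of Theorem~\ref{thm:three}}

We prove each lower bound in terms of the degree, which covers classical and quantum algorithms together.

\paragraph{Part (a).}
Let $p$ have degree at most $d$.
Its odd part is $x\,u(x^2)$ with $\deg u<d/2$, and it approximates $1/x$ on $S_\kappa$ at least as well as $p$ does.
For $x\ge1$ we have $|x\,u(x^2)-1/x|\ge|u(x^2)-1/x^2|$.
Imported Theorem~\ref{imp:cheb} therefore gives $E_d(1/x,S_\kappa)\ge\frac38e^{-\rho d/2}$.
By Theorem~\ref{thm:sums}, a successful algorithm must have $\frac38e^{-\rho d/2}N<250\sqrt n$.
Taking logarithms,
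\[
d\Bigl(\rho+\frac{400\log n}n\Bigr)>\log n-14.
\]

The upper bound is the usual stochastic trace estimator.
Let $q=\lceil\log(4n)/(2\rho)\rceil$, and let $R$ be the degree-$q$ Chebyshev polynomial for $[1,\kappa^2]$, scaled so that $R(0)=1$.
Since $\cosh\rho=\frac{\kappa^2+1}{\kappa^2-1}$, we have $|R|\le1/\cosh(\rho q)\le n^{-1/2}$ on that interval.
The polynomial $p(x)=(1-R(x^2))/x$ has degree $2q-1$, so $q$ matvecs suffice to compute $g^\top p(\mA)g$ for $g\sim\mathcal N(0,\mI_n)$.
The bias of this estimate is at most $n^{-1/2}\sum_i|\lambda_i|^{-1}\le\norm{\mA^{-1}}_{\rm F}$.
Its variance is $2\norm{p(\mA)}_{\rm F}^2\le\frac92\norm{\mA^{-1}}_{\rm F}^2$.
By Chebyshev's inequality, it fails with probability at most $9/32<1/3$.
Alternatively, $n$ matvecs recover $\mA$.

\medskip
Parts (b) and (c) use the special point to hide an eigenvalue.

\begin{lemma}[Hiding an eigenvalue]\label{lem:hide}
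Let $S$ be compact, let $z\notin S$, and suppose that $|p(z)|\le M\norm p_S$ for all polynomials $p$ of degree at most $d$.
Let $r\ge50$ be an integer.
Suppose that an algorithm of degree $d$ has the following two properties.
\begin{itemize}
\item It accepts every matrix with spectrum in $S$ with probability at least $2/3$.
\item For every spectrum consisting of $2r$ copies of $z$ and $n-2r$ points of $S$, it accepts a Haar-rotated matrix with that spectrum with probability at most $1/3$.
\end{itemize}
Then $N<88rM$.
\end{lemma}
\begin{proof}
Suppose that $N\ge88rM$.
Since $M\ge1$, we have $N\ge22$ and $k\ge2rM\ge r$.
Let $f$ be the indicator of $z$ on $S\cup\{z\}$, and let $E=E_d(f,S\cup\{z\})$.
A best approximation $p$ satisfies $1-E\le p(z)\le ME$, so $E\ge1/(M+1)$.
Imported Theorem~\ref{imp:dual} then provides measures with $\mu_-(z)=0$ and $\mu_+(z)=2E\ge1/M$.
Make $z$ the special point, with $r$ pairs.

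The rule that always uses $\mu_-$ leaves all $2r$ copies of $z$ in place, so it has $\E[a(h)]\le1/3$.
Now consider the rule that uses $\mu_+$ until $z$ has been drawn $r$ times, and $\mu_-$ afterwards.
By Chebyshev's inequality, it fails to delete every copy of $z$ with probability at most
\[
\Pr\bigl[\mathrm{Binomial}(k,1/M)<r\bigr]\le\frac{4M}k\le\frac2r\le0.04.
\]
Under this rule, $\E[a(h)]\ge\frac23(0.96-n^{-2})>0.6$.
This contradicts Lemma~\ref{lem:rules}.
\end{proof}

\paragraph{Part (b).}
Run the solver, query its output $\tilde x$, and accept if $\norm{\mA\tilde x-b}_2\le\varepsilon$.
This test has degree $d=2(q+1)$ in the classical case.
In the quantum case, we add the finitely many possible outputs to $\mathcal V$ and defer the measurement, which gives degree $d=4(q+1)$.

Take $S=S_\kappa$, $z=0$, and $r=\lceil100n\varepsilon^2\rceil$.
Since $n\varepsilon^2\ge1$, we have $100\le r\le101n\varepsilon^2$.
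If $\mP$ projects onto the kernel of $\mA$, then $\norm{\mA\tilde x-b}_2\ge\norm{\mP b}_2$ for every $\tilde x$.
By Lemma~\ref{lem:proj}, the test accepts a Haar-rotated matrix with a $2r$-dimensional kernel with probability at most $1/4$.

The even part of a polynomial of degree at most $d$ is a polynomial of degree at most $d/2$ in $x^2$, and it has the same value at $0$.
Imported Theorem~\ref{imp:cheb}, rescaled to $[1,\kappa^2]$, lets us take $M=e^{\rho d/2}$.
Lemma~\ref{lem:hide} gives $N<8888\,n\varepsilon^2e^{\rho d/2}$, and hence
\[
\frac d2\Bigl(\rho+\frac{400\log n}n\Bigr)>2\log(1/\varepsilon)-10.
\]

\paragraph{Part (c).}
Accept when the algorithm reports $\lambda_{\max}\le1$.
Take $S=[0,1]$, $z=1+\gamma$, and $r=50$.
Since $1+2\gamma\le\cosh(2\sqrt\gamma)$, Imported Theorem~\ref{imp:cheb} lets us take $M=e^{2d\sqrt\gamma}$.
Lemma~\ref{lem:hide} gives $N<4400\,e^{2d\sqrt\gamma}$, and hence
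\[
\frac d2\Bigl(4\sqrt\gamma+\frac{400\log n}n\Bigr)>\log n-9.
\]
This proves all three parts. \qed

\subsection{Proof of Theorem~\ref{thm:single}}\label{sec:single}

Write $Y(x)=1+\sum_{j=0}^{2q}\theta_jx^j$.
Since $\mA$ is bounded, $Y(\mA)\succeq\frac12\mI$ for all small enough $\theta$.
Integrating over $g$ gives
\[
\E\exp\Bigl(-\frac12\sum_{j=0}^{2q}\theta_j\,g^\top\mA^jg\Bigr)=\E\bigl[\det(Y(\mA))^{-1/2}\bigr],
\]
and likewise for $\mA'$.
A Laplace transform that is finite near the origin determines the law, so (i) and (ii) are equivalent.
A classical algorithm can compute the vector in (ii) from $g,\mA g,\dots,\mA^qg$, so (iii) implies (ii).

It remains to show that (i) implies (iii).
Let $\mH\in\bbR^{n\times q}$ have iid $\mathcal N(0,1)$ entries, independent of both inputs, and set
\[
\mX=[\,\mH,\ \mA\mH\,],\qquad\mX'=[\,\mH,\ \mA'\mH\,].
\]
The blocks of $\mX^\top\mX$ are the matrices $\mH^\top\mA^j\mH$ for $j=0,1,2$.
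Condition on $\mA$, and write $\mH$ in an orthonormal eigenbasis of $\mA$.
Then
\[
\mH^\top\mA^j\mH=\sum_{i=1}^n\lambda_i^j\,\mW_i,
\]
where $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $\mA$ and the $\mW_i$ are independent $q\times q$ Wishart matrices with one degree of freedom.
For small symmetric $\mT_0,\mT_1,\mT_2$, Fact~\ref{fact:laplace} gives
\[
\E\exp\Bigl(-\frac12\sum_{j=0}^2\tr(\mT_j\mH^\top\mA^j\mH)\Bigr)
=\E\prod_{i=1}^n\det(\mI+\mT_0+\lambda_i\mT_1+\lambda_i^2\mT_2)^{-1/2}
=\E\bigl[\det(Y(\mA))^{-1/2}\bigr],
\]
where now
\[
Y(x)=\det(\mI+\mT_0+x\mT_1+x^2\mT_2).
\]
This is a scalar polynomial of degree at most $2q$, and its coefficients tend to those of the constant $1$ as the $\mT_j$ tend to zero.
By (i), the Laplace transforms of $\mX^\top\mX$ and $(\mX')^\top\mX'$ agree near the origin.
So these two Gram matrices have the same law.

For any fixed orthogonal $\mU$, the matrix $\mU\mX=[\,\mU\mH,\ (\mU\mA\mU^\top)\mU\mH\,]$ has the law of $\mX$, and the same holds for $\mX'$.
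By Fact~\ref{fact:gram}, $\mX$ and $\mX'$ have the same law.
Now let $\phi$ be bounded and continuous, and condition on $\mH$.
We find that
\[
\E[\phi(\mA\mV)]=\E[\phi(\mA'\mV)]
\]
for almost every $\mV\in\bbR^{n\times q}$.
Both sides are continuous in $\mV$, so equality holds for every $\mV$.
Thus $\mA\mV$ and $\mA'\mV$ have the same law for every fixed $\mV$, and Lemma~\ref{lem:adaptive} gives (iii). \qed

\end{document}
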